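\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\title{\bf An Additional Color\\
Increases Diagonal Ramsey Numbers\\
by a Factor Exponential in the Clique Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\R{{\cal R}}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newenvironment{pf}{\medskip\noindent{\bf Proof. }}{\ $\diamondsuit$\bigskip}

\begin{document}
\maketitle

\begin{abstract}
We compare the Ramsey numbers $R_n(k)$ of the clique $K_k$ for
consecutive numbers of colors $n$. The product construction of Abbott and
Song shows that one more color multiplies $R_n(k)$ by at least about $k$.
We prove that for every fixed $n\ge 2$ the factor is exponential in $k$.
In particular, $R(k,k,k)\ge 1.003^k\,R(k,k)$ for all large $k$. The proof
uses no estimate of the numbers being compared. It rests on a product in
which the two factors share a color, and the orders of cliques in this
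color add instead of multiplying.

\medskip
Our exponential rate tends to zero as $n$ grows. A second construction gives
a factor of order $k^2/\log^3 k$ for all $n$ at once. For noisy channels
with a large independence number $a$, it follows that lengthening a block of
fixed length by one letter adds $\Theta(a)$ bits to the largest zero-error
code that such a channel can have.
\end{abstract}

\bigskip
\noindent
{\bf Keywords:} multicolor Ramsey numbers, product constructions,
zero-error codes\\
{\bf AMS classification subjects:} 05C55, 05D40, 94A24

\section{Introduction and Notation}

This paper asks how much a classical Ramsey number must grow when a color
is added, and what the answer means for zero-error communication.
Colorings are edge-colorings of complete graphs, and $G(x,y)$ is the color
of the edge $\{x,y\}$ in a coloring $G$.

\medskip
We write $\R(k_1,\ldots,k_n;s)$ for the set of colorings of $K_s$ with
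colors $1,\ldots,n$ which have no $K_{k_c}$ in color $c$, for any $c$.
The Ramsey number $R(k_1,\ldots,k_n)$ is the first $s$ for which this set
is empty. It is symmetric in its arguments and nondecreasing in each of them.
If all $n$ arguments equal $k$, we write $R_n(k)$.

\medskip
A noisy channel is described by a graph $X$, whose vertices are the letters
and whose edges join the letters that can be confused. In the power $X^n$,
two distinct words of length $n$ are adjacent if their letters are equal or
adjacent in every position. The independence number $\alpha(X^n)$ is then
the size of the largest zero-error code of length $n$, and
$\lim_n \alpha(X^n)^{1/n}$ is the Shannon capacity of $X$ \cite{Sha}.

\medskip
For fixed $n\ge 2$ the number $R_n(k)$ grows exponentially with $k$, but
its rate of growth is not known for any $n$. One expects this rate to
increase with $n$. The known estimates are too far apart to show it, even for
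two colors against three, and the known recurrences gain only a factor
linear in $k$. We prove in Theorem 3 that
\begin{equation}\label{main}
R_{n+1}(k)\ \ge\ \exp\left(\frac{k}{4n^{4n}}\right) R_n(k)
\end{equation}
for every $n\ge 2$ and all $k\ge k_0(n)$. Since
$R_{n+1}(k)\le (n+1)^{(n+1)k}$, this determines the order of magnitude of
$\log\big(R_{n+1}(k)/R_n(k)\big)$ for each fixed $n$.

Section 2 recalls earlier work, and Section 3 contains the new product.
Section 4 applies it to one added color and to several, and also gives a
weaker bound which is uniform in $n$. Section 5 translates the results to
noisy channels.

\section{Earlier Results}

Ramsey numbers and powers of graphs are tied together by the following
theorem.

\begin{thm}
{\bf (Erd\H{o}s, McEliece and Taylor, 1971 \cite{EMT})}

\noindent
For all $a,n\ge 1$, the maximum of $\alpha(X^n)$ over the graphs $X$ with
$\alpha(X)=a$ equals $R_n(a+1)-1$.
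\end{thm}

The basic way to add colors is to substitute one coloring for each vertex
of another, with disjoint sets of colors. It gives the inequality of Abbott
\cite{Abb} and Song \cite{Song},
\begin{equation}\label{AS}
R_{n+m}(k)-1\ \ge\ (R_n(k)-1)(R_m(k)-1).
\end{equation}
For $m=1$ the multiplier is $k-1$. Xu and Radziszowski \cite{XR} improved
(\ref{AS}) for $m=n$ by an additive term, smaller than the product itself.
They deduced that no finite power attains the supremum of the capacities of
graphs with a given independence number. Their paper is the starting point of
this one. Further recurrences can be found in \cite{XXER} and in the survey
\cite{ds1}. Some of them, like ours, accept larger cliques in an old color in
return for a larger multiplier. In those known to us, the multiplier for one
new color is at most linear in its clique parameter.

\medskip
Direct estimates have improved considerably in recent years. After the
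breakthrough of Campos, Griffiths, Morris and Sahasrabudhe \cite{CGMS},
Gupta, Ndiaye, Norin and Wei \cite{GNNW} proved that
$R_2(k)\le 3.8^{k+o(k)}$. The lower bounds for three or more colors were
raised by Conlon and Ferber \cite{CF}, Wigderson \cite{Wig}, Sawin \cite{Saw},
Campos and Pohoata \cite{CP}, and Brada\v{c} \cite{Bra}. For three colors their
bases are close to 2, so they do not separate $R_3(k)$ from $R_2(k)$.

When the number of colors grows, a 2026 construction of OpenAI shows that
$R_n(3)$ is superexponential in $n$ (see Steiner \cite{Ste}), and Yang and Mao
\cite{YM} proved that $\log R_n(k)$ has order $nk\log n$. Thus the ratios
$R_{n+1}(k)/R_n(k)$ are large on average over a long range of $n$.
This does not bound the ratio from below for any prescribed $n$.

\section{An Ordered Product}

If the two factors in (\ref{AS}) are allowed to share a color, the orders of
their largest cliques in this color multiply. In this section we make them add.
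For this the second factor has to be a coloring of ordered pairs.

\medskip
Let $I$ be a finite set, and let $\varphi$ assign one of the values
$0,1,\ldots,m$ to each ordered pair of distinct elements of $I$.
A {\em $c$-chain of length $r$} is a sequence $i_1,\ldots,i_r$ of distinct
elements of $I$ such that $\varphi(i_a,i_b)=c$ whenever $a<b$. We call
$\varphi$ a {\em pattern of type $(t;l_1,\ldots,l_m)$} and of {\em order} $|I|$ if

\begin{itemize}
\item[(P1)] $\varphi(i,j)$ and $\varphi(j,i)$ are never both equal to 0,
\item[(P2)] there is no $0$-chain of length $t+2$, and
\item[(P3)] there is no $c$-chain of length $l_c$, for $1\le c\le m$.
\end{itemize}

By (P1), the pairs of value 0 are the arcs of an oriented graph. For $m=1$,
a pattern is an oriented graph with no transitive tournament on $t+2$ vertices
and no acyclic induced subgraph on $l_1$ vertices. Brada\v{c} \cite{Bra}
obtains Ramsey graphs from closely related oriented graphs, by ordering
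the vertices and keeping the forward arcs. We use the same passage from arcs to
edges, applied to a long sequence in which every vertex appears many times.

\begin{thm}
Let $n,m\ge 1$, $t\ge 0$ and $k_1,\ldots,k_n,l_1,\ldots,l_m\ge 2$. If there is
a pattern of type $(t;l_1,\ldots,l_m)$ and order $M$, then
\begin{equation}\label{prod}
R(k_1+t,k_2,\ldots,k_n,l_1,\ldots,l_m)-1\ \ge\ M\,\big(R(k_1,\ldots,k_n)-1\big).
\end{equation}
\end{thm}

\begin{pf}
Put $s=R(k_1,\ldots,k_n)-1$, and take $G\in\R(k_1,\ldots,k_n;s)$ on the vertex
set $V=\{1,\ldots,s\}$. Let $\varphi$ be the pattern, on $I=\{1,\ldots,M\}$.
Order $V\times I$ lexicographically, so that $(x,i)<(y,j)$ if $x<y$, or if
$x=y$ and $i<j$. For $(x,i)<(y,j)$, color the edge $e$ between them by
\begin{equation}\label{rule}
F(e)=\begin{cases}
G(x,y) & \text{if $x\ne y$, and either $i=j$ or $\varphi(i,j)=0$,}\\
1 & \text{if $x=y$ and $\varphi(i,j)=0$,}\\
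n+\varphi(i,j) & \text{if $i\ne j$ and $\varphi(i,j)\ge 1$.}
\end{cases}
\end{equation}
Exactly one line applies to each edge, so $F$ is a coloring of $K_{sM}$ with
$n+m$ colors. Let
$$(x_1,i_1)<(x_2,i_2)<\cdots<(x_r,i_r)$$
be a monochromatic clique in $F$. Note that $x_1\le\cdots\le x_r$.

\smallskip
If its color is $n+c$ with $c\ge 1$, all its edges come from the third line of
(\ref{rule}). Then $i_1,\ldots,i_r$ is a $c$-chain, and $r<l_c$ by (P3).

If its color is $c$ with $2\le c\le n$, all its edges come from the first line.
Then $x_1,\ldots,x_r$ are distinct and form a clique of color $c$ in $G$,
so $r<k_c$.

\smallskip
It remains to consider color 1. For all $a<b$ we now have $i_a=i_b$ or
$\varphi(i_a,i_b)=0$. If there were $a<b<d$ with $i_a=i_d\ne i_b$, then
both $\varphi(i_a,i_b)$ and $\varphi(i_b,i_a)$ would be 0, contrary to (P1).
Hence each value in the sequence $i_1,\ldots,i_r$ occupies consecutive
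positions. The distinct values, in order of appearance, form a $0$-chain,
and by (P2) there are at most $t+1$ of them. So $i_a\ne i_{a+1}$ holds for at
most $t$ of the positions $a<r$. At every other position $a<r$ we must have
$x_a<x_{a+1}$, since the vertices of the clique are distinct. Therefore
$x_1,\ldots,x_r$ take at least $r-t$ different values. By the first line of
(\ref{rule}), any two of these values are joined in $G$ by an edge of color 1.
Thus $r-t<k_1$.

We have shown that $F\in\R(k_1+t,k_2,\ldots,k_n,l_1,\ldots,l_m;sM)$.
\end{pf}

Before using Theorem 2 we have to make room for the increase by $t$ in one of
the old colors. The loss in doing so is exponential in $t$, with a base that
depends only on $n$.

\begin{col}
Let $n\ge 2$, $t\ge 1$, $k_1,\ldots,k_n\ge t+2$ and $l_1,\ldots,l_m\ge 2$.
If there is a pattern of type $(t;l_1,\ldots,l_m)$ and order $M$, then
$$R(k_1,\ldots,k_n,l_1,\ldots,l_m)\ \ge\ \frac{M}{2n^{nt}}\,R(k_1,\ldots,k_n).$$
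\end{col}

\begin{pf}
For $n\ge2$ and $h_1,\ldots,h_n\ge 3$, the classical recurrence \cite{ES,GG} gives
$$R(h_1,\ldots,h_n)\ \le\ \sum_{c=1}^n R(h_1,\ldots,h_c-1,\ldots,h_n).$$
So some argument can be lowered by 1 while dividing the Ramsey number by at
most $n$. Start from $(k_1,\ldots,k_n)$, and repeat this step until some
argument, say the first, has been lowered $t$ times. This takes at most $nt$
steps, and all arguments are at least 3 before each of them. Raising the other
arguments back to their original values, we obtain
$$R(k_1-t,k_2,\ldots,k_n)\ \ge\ n^{-nt}R(k_1,\ldots,k_n).$$
The left side is at least 2, so subtracting 1 loses at most half of it.
Now apply Theorem 2 with $k_1-t$ in place of $k_1$.
\end{pf}

\section{Adding Colors}

By Corollary 1, we need patterns whose order is much larger than $n^{nt}$.
Sparse random oriented graphs provide them, by the counting argument of
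Erd\H{o}s \cite{Erd} and of Erd\H{o}s and Moser \cite{EM}. For $0<p<1/2$, let
$D(M,p)$ be the random oriented graph on $\{1,\ldots,M\}$ in which each pair
$\{i,j\}$ independently receives the arc $i\to j$ with probability $p$, the arc
$j\to i$ with probability $p$, and no arc otherwise.

\begin{thm}
For every $n\ge 2$ there is $l_0(n)$ such that, whenever $l\ge l_0(n)$ and
$k_1,\ldots,k_n\ge l$,
$$R(k_1,\ldots,k_n,l)\ \ge\ \exp\left(\frac{l}{4n^{4n}}\right)R(k_1,\ldots,k_n).$$
For $n=2$ the exponential factor can be replaced by $1.003^{\,l}$.
\end{thm}

\begin{pf}
Fix $p$ with $0<p<1/2$, and put $\lambda=-\ln(1-p)$ and $\mu=-\ln p$, so that
$p<\lambda<\mu$. For large $l$, let
$$M=\left\lfloor \tfrac12\, e^{\lambda(l-1)/2}\right\rfloor
\qquad\text{and}\qquad
t=\lceil \lambda l/\mu\rceil .$$
Set $\varphi(i,j)=0$ if $i\to j$ is an arc of $D(M,p)$, and $\varphi(i,j)=1$
otherwise. Then (P1) holds. The expected number of $1$-chains of length $l$
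is at most
$$M^l(1-p)^{l(l-1)/2}=\left(Me^{-\lambda(l-1)/2}\right)^l\le 2^{-l}.$$
Since $\mu(t+1)\ge\lambda(l-1)$, the expected number of $0$-chains of length
$t+2$ is at most
$$M^{t+2}\,p^{(t+2)(t+1)/2}=\left(Me^{-\mu(t+1)/2}\right)^{t+2}\le 2^{-t-2}.$$
The sum of these two bounds is less than 1. Hence there is a pattern of type
$(t;l)$ and order $M$.

\smallskip
As $\lambda<\mu$, we have $t+2\le l$ for large $l$, and Corollary 1 applies.
It gives
$$\ln\frac{R(k_1,\ldots,k_n,l)}{R(k_1,\ldots,k_n)}\ \ge\
\lambda\left(\frac12-\frac{n\ln n}{\mu}\right)l-O(1),$$
where the last term depends only on $n$ and $p$. For $p=n^{-4n}$ the
coefficient of $l$ equals $\lambda/4$, which is strictly larger than $p/4$.
This proves the first claim. For $n=2$ take $p=1/36$. The coefficient is then
$$\ln\frac{36}{35}\cdot\left(\frac12-\frac{\ln 4}{\ln 36}\right)>0.0031>\ln 1.003,$$
which proves the second.
\end{pf}

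Taking all arguments equal to $k$ gives (\ref{main}). In particular, both
$$\liminf_{k\to\infty}R_n(k)^{1/k}\qquad\text{and}\qquad
\limsup_{k\to\infty}R_n(k)^{1/k}$$
are strictly increasing functions of $n\ge 2$. For two colors the gain can also be
expressed in terms of the clique size.

\begin{col}
There is $\delta>0$ such that $R_3(k)\ge R_2(k+\lceil\delta k\rceil)$ for all
large $k$.
\end{col}

\begin{pf}
By a theorem of Erd\H{o}s and Szemer\'edi \cite{ESz}, there is
$\varepsilon\in(0,1)$ with the following property. If $N$ is large and all
monochromatic cliques in a 2-coloring of $K_N$ have at most $8\log_2N$
vertices, then in each color some vertex has degree at least $\varepsilon N$.
Choose $\delta\in(0,1/2)$ with $2\delta\ln(1/\varepsilon)<\ln 1.003$, and put
$u=\lceil\delta k\rceil$. For large $k$ we have
$\varepsilon^{2u}\ge 1.003^{-k}\ge 2^{-k/4}$.

Take a coloring in $\R(k+u,k+u;s)$ with $s=R_2(k+u)-1$. By \cite{Erd},
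$s\ge 2^{k/2}$. Pass to a largest neighborhood in color 1, and do this $u$ times
in succession. Then do the same $u$ times in color 2. As long as the current set
has $N\ge 2^{k/4}$ vertices, we have $k+u\le 8\log_2N$, so the next step keeps at
least $\varepsilon N$ of them. By the choice of $\delta$ this holds at all
$2u$ steps, and the final set has at least $1.003^{-k}s$ vertices. It contains
no monochromatic $K_k$, since the $u$ vertices chosen for that color would
extend it to a $K_{k+u}$. Hence $s\le 1.003^k(R_2(k)-1)$, and Theorem 3 gives
$s+1\le R_3(k)$.
\end{pf}

We turn to several new colors. Consider the least possible fraction of
monochromatic $k$-sets in an $m$-coloring of $K_N$, where $N\ge k$. By
averaging, it is nondecreasing in $N$. Its limit $\gamma_m(k)$ is the Ramsey
multiplicity constant, and it is positive by Ramsey's theorem. The first moment
method gives $R_m(k)>N$ whenever $\gamma_m(k)\binom{N}{k}<1$, and every such
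$N$ is smaller than $k\,\gamma_m(k)^{-1/k}$. The next theorem exceeds, by an
exponential factor, whatever follows from (\ref{AS}) with a bound on $R_m(k)$
obtained in this way.

\begin{thm}
For every $n\ge 2$ there is $k_0(n)$ such that, for all $k\ge k_0(n)$ and all
$m\ge 1$,
$$R_{n+m}(k)\ \ge\ \exp\left(\frac{k}{10n^{4n}}\right)\gamma_m(k)^{-1/k}\,R_n(k).$$
\end{thm}

\begin{pf}
Put $p=n^{-4n}$, $\mu=4n\ln n$ and $\gamma=\gamma_m(k)$, and let
$$Q=\left\lceil e^{pk/2}\right\rceil,\qquad
M=\left\lceil \gamma^{-1/k}e^{0.36pk}\right\rceil,\qquad
t=\lceil 2(\ln Q+1)/\mu\rceil .$$
All the estimates below are uniform in $m$. For large $k$ we have $M\ge k$ and
$t+2\le k$. Fix an $m$-coloring $H$ on $I=\{1,\ldots,M\}$ in which the fraction of
monochromatic $k$-sets is at most $\gamma$. Give each $i\in I$ a uniformly
random label $g(i)\in\{1,\ldots,Q\}$, independently of the other labels and of
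the oriented graph $D=D(Q,p)$. Define
$$\varphi(i,j)=\begin{cases}
0&\text{if $g(i)\to g(j)$ is an arc of $D$,}\\
H(i,j)&\text{otherwise.}
\end{cases}$$
Condition (P1) holds. The labels along a $0$-chain are distinct and span a
transitive tournament in $D$. So (P2) fails with probability at most
$\big(Qe^{-\mu(t+1)/2}\big)^{t+2}\le e^{-3}$.

\smallskip
A $c$-chain of length $k$ with $c\ge1$ is an ordering of a monochromatic $k$-set
of $H$. There are at most $\gamma M^k\le 2^ke^{0.36pk^2}$ such orderings.
Fix one of them, $i_1,\ldots,i_k$. Equality of labels divides its $k$ positions
into classes, in one of at most $k^k$ ways. A given partition with $d$ classes
occurs with probability at most $Q^{d-k}$. Once the labels are given, the
sequence can be a $c$-chain only if $g(i_a)\to g(i_b)$ is absent from $D$ whenever
$a<b$ are the first positions of two classes. These are $\binom d2$ independent
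events, each of probability $1-p$. Since $k(k-d)+d^2\ge 3k^2/4$, we have
$$Q^{d-k}(1-p)^{\binom d2}\le
\exp\left(-\frac p2\big(k(k-d)+d^2-d\big)\right)\le
\exp\left(-\frac{3pk^2}{8}+\frac{pk}2\right).$$
Hence the expected number of such chains is at most
$$(2k)^k\exp\left(-0.015pk^2+pk/2\right),$$
which tends to 0. For large $k$ there is therefore a pattern of type
$(t;k,\ldots,k)$ and order $M$.

\smallskip
Finally, $n^{nt}=e^{\mu t/4}=O(e^{pk/4})$, with a constant depending only on $n$.
As $0.36-0.25>0.1$, the theorem follows from Corollary 1.
\end{pf}

For example, random colorings show that $\gamma_2(k)\le 2^{1-k(k-1)/2}$. So for
each $n\ge 2$ there is $\varepsilon_n>0$ such that
$R_{n+2}(k)\ge(\sqrt2+\varepsilon_n)^kR_n(k)$ for all large $k$.

\bigskip
The dependence on $n$ in Theorems 3 and 4 comes only from Corollary 1.
It disappears if the old cliques do not grow at all. A variant of
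(\ref{rule}) achieves this, with a polynomial multiplier.

\begin{thm}
There are absolute constants $b>0$ and $l_0$ such that, for all $n\ge1$,
$k_1,\ldots,k_n\ge 3$ and $l\ge l_0$,
$$R(k_1,\ldots,k_n,l)-1\ \ge\ \frac{b\,l^2}{\ln^3 l}\,\big(R(k_1,\ldots,k_n)-1\big).$$
\end{thm}

\begin{pf}
Put $L=\log_2l$, $a=\lfloor l/(8L)\rfloor$ and $M=R(3,a+1)-1$. Then
$M<\binom{a+2}{2}\le l^2$. Kim \cite{Kim} proved that $R(3,a)=\Omega(a^2/\ln a)$,
so $M\ge b\,l^2/\ln^3l$ for a suitable $b$. Let $Y$ be a triangle-free graph on
$I=\{1,\ldots,M\}$ with $\alpha(Y)\le a$. By Tur\'an's theorem, every $l$-set
spans at least $l(l/a-1)/2\ge 3.5\,lL$ edges of $Y$.

Put each edge of $Y$ into one of two sets $P$ and $T$, independently and with
equal probabilities. Call a partition of an $l$-subset of $I$ {\em bad} if all
edges of $Y$ inside its classes are in $P$, and all edges of $Y$ between its
classes are in $T$. There are at most $M^ll^l\le 2^{3lL}$ partitions of
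$l$-subsets, and each is bad with probability at most $2^{-3.5lL}$. So we can
fix $P$ and $T$ with no bad partition.

\smallskip
Take $G\in\R(k_1,\ldots,k_n;s)$ on a set $V$, where $s=R(k_1,\ldots,k_n)-1$.
Color the edge $e$ between $(x,i)$ and $(y,j)$ in $V\times I$ by
$$F(e)=\begin{cases}
G(x,y)&\text{if $x\ne y$, and either $i=j$ or $\{i,j\}\in P$,}\\
1&\text{if $x=y$ and $\{i,j\}\in T$,}\\
n+1&\text{otherwise.}
\end{cases}$$
In a $K_l$ of color $n+1$ the second coordinates would be distinct, and grouping
them by the first coordinates would give a bad partition. So there is no such clique.

Next, an edge $\{(x,i),(x,j)\}$ of color 1 lies in no triangle of color 1.
Indeed, let $(y,h)$ be the third vertex. If $h\notin\{i,j\}$, then $h,i,j$ form
a triangle in $Y$. If $h\in\{i,j\}$, then $y\neq x$ and $\{i,j\}$ belongs to both $P$
and $T$. Neither is possible. Thus in any clique of color $c\le n$ with at
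least three vertices, the first coordinates are distinct and form a clique of
color $c$ in $G$. Hence $F\in\R(k_1,\ldots,k_n,l;sM)$.
\end{pf}

Two natural strengthenings are not proved here. We do not know whether the rate
in (\ref{main}) can be made independent of $n$. For $m\ge 2$ we also do not know
whether (\ref{AS}) itself loses an exponential factor, because $R_m(k)$ might be
exponentially larger than the quantity $\gamma_m(k)^{-1/k}$ in Theorem 4.

\section{Noisy Channels}

Let $B_n(a)$ be the maximum of $\log_2\alpha(X^n)$ over the graphs $X$ with
$\alpha(X)=a$. This is the largest number of bits that $n$ uses of a channel can
carry without error, if a single use carries $\log_2a$ bits. Appending one
independent letter to each word of a code shows that
$B_{n+1}(a)-B_n(a)\ge\log_2a$. For a fixed length, the true increment is
exponentially larger than this.

\begin{thm}
\ \\
$(a)$ For every fixed $n\ge 2$ we have $B_{n+1}(a)-B_n(a)=\Theta(a)$ as
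$a\to\infty$, with constants depending on $n$.\\
$(b)$ We have $B_{n+1}(a)-B_n(a)\ge(2-o(1))\log_2a$ as $a\to\infty$, uniformly
in $n\ge 1$.\\
$(c)$ There is $\delta>0$ such that $B_3(a)\ge B_2(\lfloor(1+\delta)a\rfloor)$
for all large $a$.
\end{thm}

\begin{pf}
By Theorem 1, $B_n(a)=\log_2(R_n(k)-1)$ with $k=a+1$. The lower bound in (a)
follows from (\ref{main}), and the upper bound from
$R_{n+1}(k)\le(n+1)^{(n+1)k}$. Part (b) is Theorem 5 with all arguments equal
to $k$. Part (c) follows from Corollary 2, since
$\lfloor(1+\delta)a\rfloor+1\le k+\lceil\delta k\rceil$.
\end{pf}

Theorem 6 compares the best channels for two block lengths, and these
channels may differ. It makes no claim about consecutive powers, or the
capacity, of any one graph.

\end{document}
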